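\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}

\newcommand{\Nor}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\range}{range}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An elementary proof of the dimension-independent spectral gap of the NQU sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NQU sampler of Wang, Jiang, Liu and Li updates the non-Gaussian (N), quadratic (Q) and uninformative (U) directions of a posterior separately. Their main result expresses its spectral gap through the gaps of the three blocks when the likelihood has exactly this structure. It also evaluates the U gap, and bounds the gap of a $k$-dimensional Q block by $4/(ek)$. We prove the whole result from two inequalities with proofs of a few lines each. The first is a consequence of Pythagoras' theorem and gives both the formula for the gap and the U gap. The second says that the mean squared jump of a random-walk Metropolis chain on a standardised target is at most $2$, and gives the stronger bound $1/k$ for the Q gap. The argument needs no Hermite expansion, no spectral theory of the kernels, no evaluation of Gaussian integrals and no optimisation over step sizes.
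\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, spectral gap, random-walk Metropolis, preconditioned Crank--Nicolson, Efron--Stein inequality

\section{Introduction}\label{sec:intro}

A Bayesian inverse problem usually has many unknowns, of which the data constrain only a few combinations \citep{stuart2010}. Markov chain Monte Carlo methods can take advantage of this by treating those combinations separately and moving the rest with proposals that preserve the prior, such as preconditioned Crank--Nicolson (pCN) steps \citep{cotter2013,cui2016}. The NQU sampler of \citet{wang2026} further divides the informed directions into a non-Gaussian and a quadratic block. Its main guarantee is their Proposition~3. When the likelihood has exactly the assumed form, this result determines the spectral gap from the gaps of the blocks, and so shows that it is independent of the dimension $d$.

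The original proof, the only one we know, has a separate tool for each of its three claims about gaps. The formula for the gap comes from splitting the centred functions into seven invariant subspaces, in the manner of \citet{hoeffding1948}. The U gap is read off from the spectrum of the Mehler operator on the Wiener chaoses, which is quoted. The Q bound comes from a Gaussian computation in the eigenbasis of the proposal, followed by a maximisation over its smallest eigenvalue.

Each claim has predecessors. The gap of a product chain is classical \citep[Section~4.6]{aldous2002}, and it is standard to obtain such results from the inequality of \citet{efron1981}; see \citet[Chapter~3]{boucheron2013}. The gap of a pCN step under the prior amounts to the maximal correlation theorem of \citet{gebelein1941}. \citet{dembo2001} obtained maximal correlations from variance inequalities for sums of independent terms, and \citet{kamath2015} proved an analogue for mutual information. For random-walk Metropolis on $\Nor(0,I_k)$ with proposal covariance $\sigma^2I_k$, \citet[Theorem~46]{andrieu2024} bound the gap by $\min\{\sigma^2/2,(1+\sigma^2)^{-k/2}\}$, using a linear test function for the first term. Uniformly in $\sigma$, this gives only the order $(\log k)/k$. Mean squared jumps were computed for spherical unimodal targets by \citet{sherlock2009}, and bounded for general targets by \citet{fill2026} through the overlap of a density with its translates.

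In this paper we derive all three claims from two short lemmas, both proved in full. One inequality about redrawing independent variables is used twice. Applied to the three blocks, it gives the gap formula by the usual Efron--Stein argument. Applied to a Gaussian vector split into four independent summands, in the spirit of \citet{dembo2001}, it gives the U gap. For the Q bound we test the gap on all $k$ coordinates together and condition on the proposed increment. The proposal covariance then drops out, the Gaussian form of the target is not needed, and $4/(ek)$ improves to $1/k$.

\section{The NQU sampler}\label{sec:method}

\subsection{Setting and assumptions}

We use the notation of \citet{wang2026}. The target on $\R^d$ is
\[
\pi(x)\propto\exp\{-\tfrac12|x|^2-\Phi(x)\}.
\]
The matrix $[W_N\ W_Q]$ has $r+k$ orthonormal columns, and $P_U$ is the orthogonal projection onto the complement of their span. The three blocks are $a=W_N\T x\in\R^r$, $c=W_Q\T x\in\R^k$ and $\rho=P_Ux$.

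The sampler is also given $\ell\in\R^k$, $B\in\R^{k\times r}$ and a symmetric matrix $H$. All we need from its learning stage is that $I_k+H$ is positive definite, which the eigenvalue limits of that stage enforce. Put
\[
V=(I_k+H)^{-1},\qquad \mu(a)=-V(\ell+Ba),\qquad u=V^{-1/2}\big(c-\mu(a)\big),
\]
where $V^{1/2}$ is any fixed matrix with $V^{1/2}(V^{1/2})\T=V$. The likelihood is in the \emph{exact class} if, for some function $\phi_0$,
\begin{equation}\label{eq:exact}
\Phi(x)=\phi_0(a)+(\ell+Ba)\T c+\tfrac12c\T Hc .
\end{equation}

\subsection{Sampling with a fixed structure}

Fix step sizes $\sigma_1,\dots,\sigma_r$, a matrix $S\in\R^{k\times k}$ and $b_U\in[0,1]$, and write $s=\sqrt{1-b_U^2}$. Below, $\xi$ is a fresh standard normal variable of the appropriate dimension, and blocks that are not mentioned stay fixed.
\begin{itemize}[leftmargin=3em]
\item[(N)] For $j$ uniform on $\{1,\dots,r\}$, propose $a'=a+\sigma_j\xi e_j$ and $c'=c-VB(a'-a)$.
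\item[(Q)] Propose $c'=c+S\xi$.
\item[(U)] Propose the refresh $\rho'=P_U\xi$ or the pCN step $\rho'=s\rho+b_UP_U\xi$, each with probability $\tfrac12$.
\end{itemize}
The acceptance probabilities $\alpha_N$ and $\alpha_Q$ are $\min\{1,\pi(x')/\pi(x)\}$, and $\alpha_U=\min\{1,e^{\Phi(x)-\Phi(x')}\}$. The kernel $P$ of the sampler applies update $b\in\{N,Q,U\}$ with probability $p_b$. Here $(p_N,p_Q,p_U)=(0.4,0.3,0.3)$, or $(0,0.5,0.5)$ if $r=0$.

\section{Theory}\label{sec:theory}

\subsection{Mixing in the exact class}

Let $K$ be a reversible kernel and $(X_0,X_1)$ one step of its stationary chain. Its Dirichlet form and right spectral gap are
\[
\cE_K(f)=\tfrac12\E\big(f(X_1)-f(X_0)\big)^2,\qquad
\gap(K)=\inf_{0<\Var f<\infty}\frac{\cE_K(f)}{\Var f}.
\]
Blocks of dimension zero are left out of all statements.

\begin{proposition}[exact class]\label{prop:main}
Assume that \eqref{eq:exact} holds and that $\pi$ is normalisable.
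\begin{enumerate}[label=(\roman*)]
\item The law of $(a,u,\rho)$ under $\pi$ is $\pi_a\otimes\Nor(0,I_k)\otimes\Nor(0,P_U)$, where $\pi_a$ has density proportional to
\[
m(a)=\exp\{-\tfrac12|a|^2-\phi_0(a)+\tfrac12\mu(a)\T V^{-1}\mu(a)\}.
\]
Also $\alpha_N=\min\{1,m(a')/m(a)\}$ and $\alpha_U\equiv1$.

\item In these coordinates the three updates are $K_N\otimes I\otimes I$, $I\otimes K_Q\otimes I$ and $I\otimes I\otimes K_U$. The kernel $K_N$ is random-coordinate random-walk Metropolis for $\pi_a$. The kernel $K_Q$ is random-walk Metropolis for $\Nor(0,I_k)$ with proposal covariance $\Sigma_u=(V^{-1/2}S)(V^{-1/2}S)\T$. The kernel $K_U$ is the average of the refresh and the pCN step, with no rejections. Their gaps $\gamma_b=\gap(K_b)$ satisfy
\[
\gap(P)=\min_b\,p_b\gamma_b .
\]

\item We have $\gamma_U=1-\tfrac12\sqrt{1-b_U^2}$ and, for every $S$,
\[
\gamma_Q\le\frac1k<\frac4{ek}.
\]
The eigenvalues of $\Sigma_u$ determine $\gamma_Q$. If $SS\T=\theta V$, then $\Sigma_u=\theta I_k$, so $k$ and $\theta$ determine $\gamma_Q$.
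\end{enumerate}
\end{proposition}

This is Proposition~3 of \citet{wang2026} with the bound $1/k$ added, and it is proved in Appendix~\ref{app:main}. None of $K_N$, $K_Q$ and $\gamma_U$ involves $d$, so neither does $\gap(P)$.

\subsection{Two inequalities}

Let $F$ be a square-integrable function of finitely many independent random variables. For a set $J$ of these variables, let $\E_J$ integrate out those in $J$, and put
\[
D_J=\E(F-\E_JF)^2 .
\]
This is the mean conditional variance of $F$ given the variables outside $J$. Equivalently, $D_J=\tfrac12\E(F'-F)^2$, where $F'$ is obtained by redrawing the variables in $J$ independently. It equals $0$ for the empty set and $\Var F$ for the full set.

\begin{lemma}[redrawing]\label{lem:redraw}
For all $J$ and $L$, $\;D_{J\cup L}+D_{J\cap L}\le D_J+D_L$.
\end{lemma}

The inequality is a known consequence of Hoeffding's decomposition, and for disjoint sets it is the Efron--Stein inequality. Appendix~\ref{app:redraw} proves it directly.

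\begin{lemma}[jump size]\label{lem:jump}
Let $q$ be a probability density on $\R^k$ with mean zero and covariance $I_k$. Let $K$ be the Metropolis kernel for $q$ with proposal $u+Z$, where the increment $Z$ is independent of $u$ and has any symmetric law. Then
\[
k\gap(K)\le\tfrac12\E|X_1-X_0|^2\le1 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:jump}, rests on the overlap bound \eqref{eq:overlap}. That bound is a case of the inequality used by \citet{fill2026} in proving their Theorem~3.1, and we include a two-line derivation of it. For a standardised target, their Theorems~2.1 and~3.1 bound the mean squared jump by $2k$ in total and by $2$ along each fixed direction. Taking the direction to be that of the increment, before averaging over $Z$, bounds the total by $2$.

An invertible affine map carries a random-walk Metropolis chain to another one with the same gap. Hence $\gap(K)\le1/k$ for every target density with finite second moments. In particular, $\gamma_N\le1/r$ whenever $\pi_a$ has finite second moments.

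Table~\ref{tab:compare} shows what the two lemmas replace. The remaining steps are a completion of the square and a rotation, which we carry out as \citet{wang2026} do.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.2cm}}
\toprule
Claim & \citet{wang2026} & This paper\\
\midrule
$\gap(P)$ & Seven invariant tensor subspaces, with an operator inequality on each & Lemma~\ref{lem:redraw} for three blocks\\ \addlinespace
$\gamma_U$ & Chaos decomposition of Gaussian $L^2$ and the eigenvalues of the Mehler operator, both quoted & Lemma~\ref{lem:redraw} for four summands\\ \addlinespace
$\gamma_Q$ & Choice of an eigenvector of $\Sigma_u$, exponential bound on the acceptance probability, Gaussian integrals over state and increment, comparison of eigenvalues, maximisation, logarithmic inequality & Lemma~\ref{lem:jump}\\
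\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

Once the posterior is factorised, the gap formula and the estimates for the Q and U blocks use very little about the Gaussian distribution. The gap formula needs independence, the U gap needs the fact that a Gaussian vector splits into independent Gaussian summands, and the Q bound needs two moments.

The constant in Lemma~\ref{lem:jump} is not the best one for a Gaussian target. There the overlap $\omega(z)$ of Appendix~\ref{app:jump} equals $\Pr(|\xi|\ge|z|/2)$ with $\xi\sim\Nor(0,1)$, as in \citet{sherlock2009}. Then \eqref{eq:trace} gives $k\gamma_Q\le\sup_{h>0}\tfrac12h^2\Pr(|\xi|\ge h/2)\approx0.66$, and the maximiser is the scaling constant $2.38$ of \citet{roberts1997}. Like the original result, Proposition~\ref{prop:main} concerns the exact class with frozen tuning parameters. The separate results of \citet{wang2026} on learning the blocks and on a global prior scale are neither used nor reproved here.

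\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:redraw}}\label{app:redraw}

By independence, each $\E_J$ is a conditional expectation, hence an orthogonal projection in $L^2$, and $\E_J\E_L=\E_{J\cup L}$. For $J\subseteq J'$, Pythagoras' theorem gives $D_{J'}-D_J=\|\E_JF-\E_{J'}F\|^2$. Since a projection does not increase the norm,
\[
D_{J\cup L}-D_J=\big\|\E_J(\E_{J\cap L}F-\E_LF)\big\|^2\le\big\|\E_{J\cap L}F-\E_LF\big\|^2=D_L-D_{J\cap L}.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:jump}}\label{app:jump}

Given $Z=z$, the stationary chain accepts with probability $\omega(z)=\int\min\{q(u),q(u+z)\}\,du$. Each coordinate function $u_i$ has variance one, so
\begin{equation}\label{eq:trace}
k\gap(K)\le\sum_{i=1}^k\cE_K(u_i)=\tfrac12\E|X_1-X_0|^2=\E\big[\tfrac12|Z|^2\omega(Z)\big].
\end{equation}
Fix $z\ne0$, put $v=z/|z|$ and write $y_\pm=\max\{\pm y,0\}$. For every $u$ we have $|z|=v\T(u+z)-v\T u\le(v\T(u+z))_++(v\T u)_-$, and therefore
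\[
\tfrac12|z|^2\le\big(v\T(u+z)\big)_+^2+(v\T u)_-^2 .
\]
Integrate against $\min\{q(u),q(u+z)\}$, bounding the minimum by $q(u+z)$ in the first term on the right and by $q(u)$ in the second. This gives
\begin{equation}\label{eq:overlap}
\tfrac12|z|^2\omega(z)\le\int\big[(v\T u)_+^2+(v\T u)_-^2\big]q(u)\,du=\int(v\T u)^2q(u)\,du=1 .
\end{equation}
So the right side of \eqref{eq:trace} is at most $1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Product structure.}
By the definitions of $V$, $\mu$ and $u$,
\[
\tfrac12|c|^2+(\ell+Ba)\T c+\tfrac12c\T Hc=\tfrac12c\T V^{-1}c-\mu(a)\T V^{-1}c=\tfrac12|u|^2-\tfrac12\mu(a)\T V^{-1}\mu(a).
\]
With $|x|^2=|a|^2+|c|^2+|\rho|^2$ and \eqref{eq:exact}, this gives
\[
\pi(x)\propto m(a)\,e^{-|u|^2/2}\,e^{-|\rho|^2/2}.
\]
The map $x\mapsto(a,u,\rho)$ is an affine bijection onto $\R^r\times\R^k\times\range(P_U)$, so the law of $(a,u,\rho)$ is the stated product.

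Update (N) preserves $c-\mu(a)$, so it moves only $a$, with acceptance ratio $m(a')/m(a)$. Update (Q) moves only $u$, to $u'=u+V^{-1/2}S\xi$, with ratio $e^{(|u|^2-|u'|^2)/2}$. Update (U) moves only $\rho$, which does not appear in \eqref{eq:exact}, so $\alpha_U\equiv1$. This proves (i) and identifies the kernels in (ii).

\paragraph{The gap of $P$.}
Let $f\in L^2(\pi)$, viewed as a function of the three independent blocks. Apply the definition of $\gamma_b$ with the other two blocks held fixed, and average over them. This shows that the Dirichlet form of update $b$ at $f$ is at least $\gamma_bD_{\{b\}}$. Two uses of Lemma~\ref{lem:redraw} give $\sum_bD_{\{b\}}\ge\Var f$, so
\[
\cE_P(f)\ge\sum_bp_b\gamma_bD_{\{b\}}\ge\Big(\min_bp_b\gamma_b\Big)\Var f .
\]
Conversely, a function of block $b$ alone has $\cE_P(f)=p_b\cE_{K_b}(f)$, so $\gap(P)\le p_b\gamma_b$. This proves (ii).

\paragraph{The U gap.}
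Fix $f\in L^2(\Nor(0,P_U))$. For $t\in[0,1]$ let $D(t)=\tfrac12\E(f(\rho')-f(\rho))^2$, where $(\rho,\rho')$ is jointly Gaussian with marginals $\Nor(0,P_U)$ and cross-covariance $(1-t)P_U$. The refresh is the case $t=1$ and the pCN step is the case $t=1-s$, so
\[
\cE_{K_U}(f)=\tfrac12D(1)+\tfrac12D(1-s).
\]
Put $\psi(t)=t\Var f-D(t)$. For linear $f$ we have $\psi\equiv0$. Thus $\gamma_U=1-s/2$ follows once we show that $\psi\le0$ for every $f$.

Given $t$, let $\delta=\min\{t,1-t\}$. Write $\rho=G_1+G_2+G_3+G_4$ with independent $G_i\sim\Nor(0,t_iP_U)$ and
\[
(t_1,t_2,t_3,t_4)=(\delta,\ t-\delta,\ \delta,\ 1-t-\delta).
\]
Redrawing the summands in $J$ leaves cross-covariance $(1-\sum_{i\in J}t_i)P_U$, so $F=f(\rho)$ has $D_J=D(\sum_{i\in J}t_i)$. Lemma~\ref{lem:redraw} with $J=\{1,2\}$ and $L=\{2,3\}$ reads $D(t+\delta)+D(t-\delta)\le2D(t)$. One of $t\pm\delta$ is $0$ or $1$, where $\psi$ vanishes. Hence
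\[
2\psi(t)\le\psi(t-\delta)+\psi(t+\delta)\le\sup\psi .
\]
Taking the supremum over $t$ gives $2\sup\psi\le\sup\psi$. Since $\sup\psi\le\Var f<\infty$, we conclude that $\psi\le0$.

\paragraph{The Q gap.}
Lemma~\ref{lem:jump} gives $\gamma_Q\le1/k$, and $e<4$. For an orthogonal matrix $O$, the map $u\mapsto Ou$ preserves the target and the acceptance probabilities, and turns the proposal covariance $\Sigma_u$ into $O\Sigma_uO\T$. The two chains therefore have the same gap, so $\gamma_Q$ is determined by the eigenvalues of $\Sigma_u$. Finally, $SS\T=\theta V$ gives $\Sigma_u=\theta V^{-1/2}V(V^{-1/2})\T=\theta I_k$. This completes (iii).\hfill$\square$

\end{document}
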